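# Entropy Estimation at Vanishing Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy $H$ of a spike train word is usually estimated from the frequencies with which distinct words recur. Existing guarantees for such symmetric estimators need about $e^H$ observations, while a coincidence-counting heuristic suggests $e^{H/2}$. We prove that for long words from a Markov source of any order, unless the words are essentially equiprobable, the critical sample size is $e^{H_\infty}$, the reciprocal of the largest word probability. Above this threshold a single estimator, told nothing about the source, has error polynomially small in the sample size. This holds even when the observed words carry an exponentially small share of the probability. Below the threshold, every symmetric estimator has error proportional to the word length, either at the source or at a Markov source arbitrarily close to it. The estimator tilts the distribution toward its frequent words until the sample covers it, and removes the tilt by analytic continuation. We also find the threshold for arbitrary discrete distributions whose power sums have no complex zeros near a real interval. In particular, under factorial bounds on the cumulants of the log-likelihood, a large entropy variance reduces the required sample size exponentially. No finite number of moment conditions has this effect.

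## 1 Introduction

To measure the information in a spike train, the direct method [17] divides the recording into words of $T$ time bins and estimates the entropy

$$H:=-\sum_x p_x\log p_x \tag{1}$$

of their distribution $P$. (Logarithms are natural unless stated otherwise.) In order to assume nothing about the neural code, the estimate is computed from the *profile* $(f_1,f_2,\dots)$, where $f_j$ is the number of words seen exactly $j$ times among $n$ observations. Such estimators are called *symmetric*. How large must $n$ be for one of them to work?

Vu, Yu and Kass [22] traced the difficulty to unobserved words. They studied the coverage adjusted estimator (CAE) of Chao and Shen [4], which corrects for those words through the *sample coverage*, the total probability of the words observed. The CAE was much better than the empirical plug-in estimator (MLE) on Markov models fitted to neuronal data. Their asymptotic theory, which fixes $P$ and assumes finite entropy variance, could not separate the two. They also asked for data-driven estimates of the remaining bias when the number of words is unknown.

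We take up these questions when $T$ grows with $n$. Write $H_\infty:=-\log\max_x p_x$ for the min-entropy. For Markov words we show that symmetric estimation has a sharp threshold at

$$\log n=H_\infty+o(T). \tag{2}$$

On the exponential scale, the entropy can therefore be estimated as soon as the most probable word begins to recur. For sparse spike trains that word is typically silence, and $H_\infty$ is a small fraction of $H$. Between $e^{H_\infty}$ and $e^H$ observations, the coverage vanishes exponentially. In that range the CAE improves on the MLE by an amount proportional to $T$, but its error is still proportional to $T$. Our estimator removes this error.

An analyst who knows that the source is Markov, and reads the letters of each word, can instead fit the chain from far fewer data. Our results concern what can be learned without such use of the labels. They remain valid after an unknown one-to-one recoding of the words, and the general theorems need no Markov structure.

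Section 2 reviews earlier work. Section 3 gives the estimator and the theorems, and Section 4 gives examples. Proofs are in Appendix A.

## 2 Background

Let $n_x$ be the count of word $x$ and $\hat p_x:=n_x/n$. The MLE and the CAE are

$$\hat H:=-\sum_x\hat p_x\log\hat p_x,\qquad \tilde H:=-\sum_{x:n_x>0}\frac{\tilde p_x\log\tilde p_x}{1-(1-\tilde p_x)^n}, \tag{3}$$

where $\tilde p_x:=\hat C\hat p_x$ and $\hat C:=1-f_1/n$ is the Good–Turing coverage estimate. We set $\tilde H=\hat H$ if $\hat C=0$.

For $m$ possible words, Paninski [14] constructed estimators by minimizing a bound on the worst-case error. Valiant and Valiant [19] showed that the worst-case sample complexity is of order $m/\log m$, and minimax rates were found in [9, 23]. Hao and Orlitsky [7] gave an estimator that, at every $P$, does about as well with $n$ observations as the MLE does with order $n\log n$.

On infinite alphabets there is no universal rate [2]. Rates and empirical error bounds under moment conditions on $\log P(X)$ appear in [5, 22, 24]. Since $m\ge e^H$ and $\hat H\le\log n$, none of these guarantees gives accurate estimation when $n$ is exponentially smaller than $e^H$.

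Ma [11] observed that for a uniform distribution, about $e^{H/2}$ observations produce enough coincidences to determine $H$. The NSB estimator [12, 13] carries this idea over to non-uniform distributions through a prior. Nemenman [12] explains that the prior extrapolates from the head of the rank-frequency plot to its tail, and warns that the extrapolation can fail. Our theorems identify conditions, and sample sizes, under which the head does determine the entropy.

Extrapolating Rényi entropies to Shannon entropy is an established idea [8, 25]. The closest work is in quantum physics. Vijay et al. [21] use a conformal map to continue finitely many noisy Rényi entropies of integer order. Raj et al. [15] study the zeros and phase transitions that limit such continuation. To our knowledge, no sample size threshold has been derived by these methods. We use non-integer orders chosen from the data, whose number grows with $n$.

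Several other ingredients are also known. Interpolation in a zero-free region follows Barvinok [3], and its stability is discussed by Trefethen [18]. We tune the estimator by Lepski's method [10]. Making profiles indistinguishable by matching power sums goes back to [16, 20]; see also [1].

## 3 Theory

Section 3.1 introduces the distributions we consider, and Section 3.2 describes how the MLE and CAE behave on them. Section 3.3 defines the new estimator. Section 3.4 states the thresholds.

Throughout, $X_1,\dots,X_n$ are i.i.d. from $P$ on a countable set, and words of probability zero are discarded. We write $L:=\log n$ and $U(x):=-\log p_x$. The entropy variance is $V:=\operatorname{Var}U(X_1)$.

### 3.1 Tilted Distributions

Define

$$Z(s):=\sum_x p_x^s,\qquad F(s):=\log Z(s),\qquad E(s):=-F'(s). \tag{4}$$

For real $s$, the *tilted distribution* is $P^{(s)}(x):=p_x^s/Z(s)$. Under it, $U$ has mean $E(s)$ and variance $F''(s)$. Thus $E$ is non-increasing and $E(1)=H$. For $\beta>1$ we have $(\beta-1)E(\beta)\le-F(\beta)\le\beta H_\infty$, so

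$$H_\infty\le E(\beta)\le H_\infty+\frac{H_\infty}{\beta-1}. \tag{5}$$

For $\beta\ge1$ and $0<\delta\le1/2$, let

$$R(\beta,\delta):=\{s\in\mathbb C:\ 1-\delta<\operatorname{Re}s<\beta+\delta,\ |\operatorname{Im}s|<\delta\},$$

$$\mathcal Z(T,\beta,\delta):=\{P:\ Z(1-\delta)\le e^T\text{ and }Z\text{ has no zero in }R(\beta,\delta)\}. \tag{6}$$

Here $T$ is only a scale parameter. The class is invariant under relabeling and allows infinite support. In physical terms, (6) excludes a phase transition between inverse temperatures $1$ and $\beta$. On $R(\beta,\delta)$ we use the branch of $F$ that is real on the real axis.

A *Markov source* is a stationary chain of finite order $r$ on a finite alphabet $\mathcal A$, whose chain of possible $r$-blocks is irreducible and aperiodic. Variable length memory and refractory periods are allowed. The source is *flat* if the ratio of its largest to its smallest positive word probability stays bounded as $T\to\infty$. It is standard that $V$ grows linearly in $T$ for a source that is not flat.

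A positive law on $\mathcal A^T$ has *fading memory*, with constants $B>0$ and $0<\nu<1$, if

$$|\log P(x_t\mid x_1^{t-1})-\log P(y_t\mid y_1^{t-1})|\le B\nu^j \tag{7}$$

whenever $x_1^t$ and $y_1^t$ agree in their last $j\ge0$ places. Stationarity is not required.

**Proposition 1.** *Let $P_T$ be the law of a word of length $T$ from a Markov source, or a law on $\mathcal A^T$ with fading memory and fixed constants. For every $\beta\ge1$ there is a $\delta>0$ such that $P_T\in\mathcal Z(T,\beta,\delta)$ for all large $T$.*

Statements of this kind are familiar from transfer operator theory [6]. A proof is included for completeness.

### 3.2 The Vanishing Coverage Problem

The next result separates the CAE from the MLE and shows how far both are from the truth.

**Proposition 2.** *Fix $\delta,\eta,v>0$. Suppose that $P\in\mathcal Z(T,2,\delta)$, $V\ge vT$, and $H_\infty+\eta T\le L\le H-\eta T$. Put*

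$$I:=\max_{1\le s\le2}\{-F(s)-(s-1)L\}.$$

*Then $cT\le I\le H-L-cT$ for a constant $c>0$, and the expected coverage is at most $e^{-I}$. As $T\to\infty$,*

$$\hat H=L+o_P(1),\qquad \tilde H=L+I+O_P(\sqrt T). \tag{8}$$

In this regime almost every observation is a singleton. However, the typical words of $P^{(s)}$ have $P$-probability about $e^{-E(s)}$. Once $s$ is large enough that $E(s)$ is well below $L$, those words have all been seen many times. The sample then covers $P^{(s)}$, although it does not cover $P$.

### 3.3 Tilted Entropy Estimator

We first define one estimator for each integer $k$ with $2\le k\le k_n:=\lfloor(L/10240)^{1/5}\rfloor$. Its parameters are

$$\gamma:=\frac1{4k},\qquad \rho:=\frac1{2048k^5},\qquad \omega:=\frac{e^{-8k^2}}{16},\qquad d:=\left\lceil\frac{\rho L}{2\log(2e/\omega)}\right\rceil. \tag{9}$$

1. **Discard rare words.** For $j=1,3$, let $S_j:=\{x:n_x\ge n^{j\gamma}\}$ and $\hat Z_j(s):=\sum_{x\in S_j}\hat p_x^s$.
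2. **Choose the tilt.** Let $b$ be the least $s\in[1,k]$ with $\hat Z_3(s)\ge\hat Z_1(s)/2>0$.
3. **Interpolate.** Put $z_i:=1+i\omega/d$ for $0\le i\le d$. Let $q$ be the polynomial of degree at most $d$ with
$$q(z_i)=\log\hat Z_1\Big(b+\frac{\log z_i}{8k}\Big).$$
4. **Remove the tilt.** With $z_*:=e^{-8k(b-1)}$, set $H_k^*:=-8kz_*q'(z_*)$.

Let $J_k:=[H_k^*-r_k,H_k^*+r_k]$, where

$$r_k:=64k\left[\frac{5k^3L}{\omega}e^{-4\omega d}+3n^{-\rho}\Big(\frac{2e}{\omega}\Big)^d\right]. \tag{10}$$

If $b$ does not exist, let $J_k:=\mathbb R$. For fixed $k$, the degree $d$ is proportional to $L$ and $(2e/\omega)^d\le(2e/\omega)n^{\rho/2}$. Hence $r_k=O(n^{-c})$ for some $c>0$.

Take the least $k\ge2$ for which $J_k\cap\dots\cap J_{k_n}$ is non-empty. The *tilted estimator* $H^*$ is the point of this intersection nearest to $\tilde H$. If $k_n<2$, set $H^*=\tilde H$. This estimator is a function of the profile alone.

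The interval $J_k$ is designed for the condition

$$P\in\mathcal Z(kL,\beta,1/k)\quad\text{and}\quad E(\beta)\le(1-1/k)L\quad\text{for some }\beta\in[1,k]. \tag{11}$$

**Proposition 3.** *If (11) holds with $2\le k\le k_n$, then with probability at least $1-n^{-2}$, both $H\in J_k$ and $|H^*-H|\le2r_k$.*

Under (11), $J_k-\tilde H$ is thus a confidence interval of polynomially small length for the error of the CAE. It requires no knowledge of the number of words.

### 3.4 Sample Size Thresholds

Let $d_n(P,Q)$ be the total variation distance between the laws of the profile under $P$ and under $Q$. Under one of these two distributions, any symmetric estimator errs by at least $|H(P)-H(Q)|/2$ with probability at least $(1-d_n(P,Q))/2$.

**Theorem 1.** *Let $P_T$ be the law of a word of length $T$ from a Markov source, and let $\eta>0$.*

*(i) There is a $c>0$ such that, for all large $T$ and all $n$ with $\log n\ge H_\infty(P_T)+\eta T$,*

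$$\mathbb P\big(|H^*-H(P_T)|>n^{-c}\big)\le n^{-2}.$$

*The same holds for laws with fading memory and fixed constants.*

*(ii) Suppose the Markov source is not flat, and let $\epsilon>0$. There are $c>0$ and $r'$ with the following property. For every large $T$ there is a Markov source of order $r'$ on the same alphabet, with transition probabilities within a factor $1\pm\epsilon$ of the original ones, whose word law $Q_T$ satisfies*

$$H(Q_T)=H(P_T)+cT$$

*and*

$$d_n(P_T,Q_T)\le e^{-T}\quad\text{whenever }\log n\le H_\infty(P_T)-\eta T.$$

Thus, at every non-flat source, the locally attainable error drops from linear in $T$ to exponentially small in $T$ as $n$ crosses (2). For general distributions the threshold is $E(\beta)$, where $\beta$ records how far the distribution can be tilted without meeting a zero.

**Theorem 2.** *Fix $\beta,\delta$ and $\eta>0$. There are $c>0$ and $T_0$ such that, if $T\ge T_0$, $P\in\mathcal Z(T,\beta,\delta)$ and $\log n\ge E(\beta)+\eta T$, then*

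$$\mathbb P(|H^*-H|>n^{-c})\le n^{-2}. \tag{12}$$

**Theorem 3.** *Fix $\beta,\delta$, $\eta\in(0,1]$ and $\epsilon\in(0,1/2]$, and put $\delta':=\eta\delta^2/128$. There are $c>0$ and $T_0$ such that, for $T\ge T_0$ and every $P\in\mathcal Z(T,\beta,\delta)$, there exist $Q_0,Q_1\in\mathcal Z(T,\beta,\delta')$ with*

$$\sup_{R(\beta,\delta')}|F_{Q_i}-F_P|\le\epsilon T\quad(i=0,1),\qquad |H(Q_0)-H(Q_1)|\ge cT,$$

*and $d_n(Q_0,Q_1)\le e^{-T}$ whenever $\log n\le E_P(\beta)-\eta T$.*

So if all that is known is the absence of zeros in some fixed neighborhood of $[1,\beta]$, the threshold $E(\beta)$ cannot be lowered near any $P$.

Over these classes the lower bound also applies to estimators that use labels. Place $Q_0$ and $Q_1$ on $\mathbb N$, and apply a uniformly random permutation to an initial segment that contains the whole sample with probability arbitrarily close to one. On that event, the law of the sample given its profile is the same in both cases.

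The last result uses only assumptions on the log-likelihood under $P$ itself, as in [22]. Let $\kappa_j$ be the $j$th cumulant of $U(X_1)$. The hypothesis in (i) is the Statulevičius condition.

**Corollary.** *(i) Fix $\Delta\in(0,1]$ and $v>0$. Suppose that $V\ge vH$ and $|\kappa_j|\le j!\,V/\Delta^{j-2}$ for all $j\ge3$. If $V$ is large enough, then (12) holds, with $c=c(\Delta,v)$, whenever*

$$\log n\ge H-\Delta V/16. \tag{13}$$

*(ii) Fix $\delta$, $\eta\in(0,1]$ and positive numbers $M_j$ with $(M_j/j!)^{1/j}\to\infty$. There is a $c>0$ such that, for large $T$ and every $P\in\mathcal Z(T,1,\delta)$, there exist $Q_0,Q_1$ with*

$$|\kappa_j(Q_i)-\kappa_j(P)|\le M_jT\ \text{ for all }j\ge1,\qquad |H(Q_0)-H(Q_1)|\ge cT,$$

*and $d_n(Q_0,Q_1)\le e^{-T}$ whenever $\log n\le H(P)-\eta T$.*

*Proof.* (i) The function $\exp(\sum_j\kappa_jt^j/j!)$ is analytic and nonzero for $|t|<\Delta$, and its Taylor coefficients are $\mathbb EU^j/j!$. Since $U\ge0$, it equals $Z(1-t)$ there. Hence $P\in\mathcal Z(T,\beta,\Delta/8)$ with $T=(1+1/v)V$ and $\beta=1+\Delta/8$. Differentiating the cumulant series gives

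$$E(\beta)\le H-\frac{\Delta V}{8}\Big(1-\sum_{j\ge3}j\,8^{2-j}\Big)\le H-\frac{\Delta V}{15},$$

because the sum is $22/49$. Apply Theorem 2 with $\eta T=\Delta V/240$.

(ii) Apply Theorem 3 with $\beta=1$ and $\epsilon=\min\{1/2,\ \inf_jM_j\delta'^{\,j}/j!\}>0$. Cauchy's estimate at $s=1$ bounds the cumulant differences. ∎

Since any finite number of the $M_j$ may be taken arbitrarily small, constraining finitely many cumulants on the scale $T$ cannot move the threshold below $e^H$.

## 4 Examples

**Standard Models.** Suppose the bins are independent, with spike probability $p<1/2$. Table 1 gives three candidate values of $(\log_2n)/T$.

| $p$ | full coverage, $H/T$ | square-root rule, $H/2T$ | threshold, $H_\infty/T$ |
|---|---|---|---|
| 0.02 | 0.141 | 0.071 | 0.029 |
| 0.10 | 0.469 | 0.234 | 0.152 |
| 0.40 | 0.971 | 0.485 | 0.737 |

*Table 1: Sample size exponents, in bits per bin.*

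The square-root rule errs in both directions. For $p=0.02$ it asks for exponentially more data than necessary. For $p=0.4$ it asks for exponentially too little, although coincidences are already plentiful.

As the bins become finer at a fixed firing rate, $H$ per unit time diverges, while $H_\infty$ per unit time tends to the firing rate. The threshold exponent therefore stays bounded at fine time resolution.

**Neuronal Models.** Theorem 1 covers irreducible aperiodic variable length Markov chains, the type of model simulated in [22]. Its first part also covers repeated trials of a time-varying stimulus. Indeed, (7) holds if the log-odds of a spike is a bounded stimulus term plus an exponentially decaying linear filter of past spikes.

If the words are cut consecutively from one realization of a Markov source, retain every $\lceil\log n\rceil$th word. By geometric mixing, the retained sample is within $O(ne^{-cT(\log n-1)})$ of an i.i.d. sample in total variation. Estimation above (2) is therefore still possible.

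**Practical Considerations.** The constants in (9) were chosen to make the proof explicit. They are far too conservative for experimental sample sizes, and the exponent $c$ in (12) is very small. We have run no simulations, and we do not claim that $H^*$, tuned in this way, improves on the CAE in practice.

## 5 Conclusions

High sample coverage is not necessary for accurate entropy estimation. When no phase transition separates the frequent words from the typical ones, the counts of the frequent words determine the entropy. For non-flat Markov sources this happens exactly when the sample size passes $e^{H_\infty}$, on the exponential scale.

The best error exponent above the threshold and the width of the transition remain open. A practical version of the estimator will also need a less conservative choice of the interpolation nodes and degree.

## A Proofs

We begin with three consequences of the absence of zeros.

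**Lemma 1.** *Let $P\in\mathcal Z(T,\beta,\delta)$.*

*(a) For $\sigma\in[1-\delta/2,\beta+\delta/2]$ and $j\ge1$, $|F^{(j)}(\sigma)|\le2T\,j!\,(2/\delta)^j$.*

*(b) For $\sigma\in[1-\delta/4,\beta+\delta/4]$ and $|\tau|\le\delta/4$,*

$$|F(\sigma+i\tau)|\le5\beta T/\delta,\qquad |Z(\sigma+i\tau)|\ge Z(\sigma)e^{-16T\tau^2/\delta^2}.$$

*(c) For $\sigma$ as in (b), $0<y\le4T/\delta$, and either sign,*

$$P^{(\sigma)}\{\pm(U-E(\sigma))\ge y\}\le e^{-\delta^2y^2/(32T)}.$$

*Proof.* (a) On the real axis $F$ is convex and non-increasing, with $F(1)=0$. Also $|Z(s)|\le Z(\operatorname{Re}s)$. So for $|s-\sigma|<\delta/2$,

$$\operatorname{Re}F(s)-F(\sigma)\le F(\sigma-\delta/2)-F(\sigma)\le F(1-\delta)-F(1-\delta/2)\le T.$$

The Borel–Carathéodory inequality for Taylor coefficients gives (a).

(b) By (a), $|F(\sigma)|\le4\beta T/\delta$ and $|F(\sigma+i\tau)-F(\sigma)|\le2T$. The linear term of the Taylor series in $\tau$ is imaginary. The later terms sum to at most $16T\tau^2/\delta^2$ in modulus.

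(c) Under $P^{(\sigma)}$, the log moment generating function of $U-E(\sigma)$ is $F(\sigma-t)-F(\sigma)+tF'(\sigma)$. By (a), this is at most $8Tt^2/\delta^2$ for $|t|\le\delta/4$. Apply Markov's inequality with $t=\pm\delta^2y/(16T)$. ∎

**Proof of Proposition 3.** We fix one event of high probability, after which the argument is deterministic.

*Step 1: the event.* With probability at least $1-n^{-2}$,

$$|\sqrt{\hat p_x}-\sqrt{p_x}|\le3\sqrt{L/n}\quad\text{for all }x. \tag{14}$$

Indeed, the binary relative entropy between $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. By Chernoff's bound, a given word violates (14) with probability at most $2n^{-9}$. At most $n^4$ words have $p_x\ge n^{-4}$. The other words all satisfy (14) unless one of them occurs twice, which has probability at most $\binom n2n^{-4}$. Adding these bounds proves the claim.

Assume (14), and put $e_n:=3\sqrt L\,n^{-\gamma/2}$. Since $k\le k_n$, the number $y:=\gamma L/4$ is at least $640k^4$. Hence $24k\sqrt L=96k^{3/2}\sqrt y\le y^{3/2}\le e^y$, and

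$$8ke_n\le n^{-\gamma/4}\le n^{-\rho}\le e^{-5}.$$

For $x\in S_1$, (14) gives $|\sqrt{p_x/\hat p_x}-1|\le e_n$, so $|\log(p_x/\hat p_x)|\le4e_n$. Consequently, for $j=1,3$ and $1\le s\le2k$,

$$e^{-n^{-\rho}}Z(s)P^{(s)}(S_j)\le\hat Z_j(s)\le e^{n^{-\rho}}Z(s)P^{(s)}(S_j). \tag{15}$$

Also by (14), $p_x\le2n^{j\gamma-1}$ off $S_j$, and $p_x\ge n^{j\gamma-1}/2$ on $S_j$. Thus

$$U\ge(1-j\gamma-\gamma/2)L\ \text{ off }S_j,\qquad U\le(1-j\gamma+\gamma/2)L\ \text{ on }S_j. \tag{16}$$

*Step 2: the tilt.* Apply Lemma 1 with $T=kL$ and $\delta=1/k$. By part (c), a deviation of $U$ from $E(s)$ by $\gamma L/2$ in a given direction has $P^{(s)}$-probability at most $n^{-\rho}$.

Let $s_1$ be the least $s\in[1,\beta]$ with $E(s)\le(1-2\gamma)L$. It exists because $E(\beta)\le(1-4\gamma)L$. For $s\in[s_1,\beta+\delta/4]$, (16) gives $P^{(s)}(S_1)\ge1-n^{-\rho}$. By (15),

$$|\log\hat Z_1(s)-F(s)|\le3n^{-\rho}\qquad(s_1\le s\le\beta+\delta/4). \tag{17}$$

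The ratio $\hat Z_3(s)/\hat Z_1(s)$ is non-decreasing in $s$, since every count in $S_3$ exceeds every count in $S_1\setminus S_3$. By (16), $P^{(\beta)}(S_3)\ge1-n^{-\rho}$, so the ratio exceeds $1/2$ at $\beta$.

If $s_1>1$, then $E(s_1)=(1-2\gamma)L$, and (16) gives $P^{(s_1)}(S_3)\le n^{-\rho}$. The ratio is then below $1/2$ at $s_1$. In all cases $b$ exists and $s_1\le b\le\beta$. Hence (17) holds at every interpolation node.

*Step 3: the continuation.* Let $G(z):=F(b+(\log z)/(8k))$, so that $H=-8kz_*G'(z_*)$. Note that $16\omega\le z_*\le1$.

On the disc $|\zeta-1|\le1-z_*/2$ we have $z_*/2\le|\zeta|\le2$ and $|\arg\zeta|<\pi/2$. The point $b+(\log\zeta)/(8k)$ therefore lies in the region of Lemma 1(b). So $G$ is analytic near this disc, and $|G|\le5k^3L$ on it.

Let $q_0$ interpolate $G$ at $z_0,\dots,z_d$. Hermite's formula, integrated over the boundary of the disc, is

$$G(z)-q_0(z)=\frac1{2\pi i}\oint\frac{G(\zeta)}{\zeta-z}\prod_{j=0}^d\frac{z-z_j}{\zeta-z_j}\,d\zeta.$$

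For $|z-z_*|=z_*/8$ we have $|\zeta-z|\ge3z_*/8\ge\omega$ and

$$\left|\frac{z-z_j}{\zeta-z_j}\right|\le\frac{1-13z_*/16}{1-9z_*/16}\le1-\frac{z_*}4\le e^{-4\omega}.$$

Thus $|G-q_0|\le5k^3L\omega^{-1}e^{-4\omega d}$ on this small circle.

On the same circle $|z-z_j|\le1$, so the moduli of the Lagrange basis polynomials sum to at most

$$\sum_{j=0}^d\frac{(d/\omega)^d}{j!\,(d-j)!}=\frac{(2d/\omega)^d}{d!}\le(2e/\omega)^d.$$

By (17), $|q-q_0|\le3n^{-\rho}(2e/\omega)^d$ there. Cauchy's estimate for $(G-q)'(z_*)$ now gives $|H_k^*-H|\le r_k$.

*Step 4: the choice of $k$.* Condition (11) for $k$ implies (11) for every larger index. On (14), $H$ therefore belongs to $J_k\cap\dots\cap J_{k_n}$. The selected index is at most $k$, so $H^*\in J_k$. ∎

**Proof of Theorem 2.** Convexity gives

$$E(\beta)\le H\le F(1-\delta)/\delta\le T/\delta. \tag{18}$$

Hence $L\ge(1+\eta\delta)E(\beta)$ and $L\ge\eta T$. Condition (11) follows for any fixed integer

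$$k\ge\max\{2,\ \beta,\ 1/\delta,\ 1/\eta,\ 1+1/(\eta\delta)\}.$$

For large $T$ we have $k\le k_n$ and $2r_k\le n^{-c}$. Apply Proposition 3. ∎

Both lower bounds rest on the following version of the moment matching principle of [16, 20].

**Lemma 2.** *Suppose the words of each of $P$ and $Q$ are divided into heavy and light words so that:*

- *the two lists of heavy probabilities coincide;*
- *every light probability is at most $\lambda/n$, where $\lambda\le1/16$;*
- *the sums of the $j$th powers of the light probabilities agree for $1\le j\le K$.*

*Then*

$$d_n(P,Q)\le\exp\{16n(8\lambda)^K\}-1.$$

*In particular, if $n\le e^{AT}$, $\lambda=e^{-\eta T/2}$ and $K\ge4(A+2)/\eta$, then $d_n(P,Q)\le e^{-T}$ for large $T$.*

*Proof.* First draw a Poisson number of observations with mean $2n$. The counts are then independent Poisson variables with means $\mu_x=2np_x$.

We work in the commutative Banach algebra of summable complex measures on profiles, with convolution and the $\ell^1$ norm. Let $\mathbf e_j$ be the point mass at the profile consisting of one word seen $j$ times. A word with mean $\mu$ contributes the law $\exp\Gamma(\mu)$, where

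$$\Gamma(\mu):=-\mu+\log\Big(1+\sum_{j\ge1}\frac{\mu^j}{j!}\mathbf e_j\Big).$$

For complex $|\mu|\le1/4$ this function is analytic, and its norm is at most $1/4-\log(2-e^{1/4})<1$. By Cauchy's estimate, $\Gamma(\mu)=\sum_{j\ge1}\Gamma_j\mu^j$ with $\|\Gamma_j\|\le4^j$.

The profile of the light words therefore has law $\exp(\sum_jm_j\Gamma_j)$, where

$$m_j:=\sum_{x\text{ light}}\mu_x^j\le2n(2\lambda)^{j-1}.$$

The exponents for $P$ and $Q$ agree up to $j=K$. Their difference has norm at most

$$\sum_{j>K}4^j\cdot2n(2\lambda)^{j-1}\le16n(8\lambda)^K.$$

Probability measures have norm one, so the two laws differ in $\ell^1$ by at most $\exp\{16n(8\lambda)^K\}-1$. Their total variation distance is half of that difference. Convolving with the common law of the heavy profile does not increase it.

The Poisson sample size is at least $n$ with probability at least $1/2$. On that event, subsampling without replacement turns its profile into the profile of $n$ observations, by a rule that does not depend on the distribution. So $d_n$ is at most twice the Poisson distance.

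For the last assertion, $8\lambda\le e^{-\eta T/4}$ when $T$ is large, and then $n(8\lambda)^K\le e^{-2T}$. ∎

**Proof of Theorem 3.** Fix an integer $K\ge4(2+1/\delta)/\eta$. Consider the map

$$a\mapsto\Big(\sum_ia_i,\ \dots,\ \sum_ia_i^K,\ -\sum_ia_i\log a_i\Big),\qquad a\in(0,\infty)^{K+1}.$$

By Rolle's theorem, no nontrivial combination of $1,t,\dots,t^{K-1},\log t$ has $K+1$ positive zeros. The Jacobian is therefore nonsingular wherever the $a_i$ are distinct. The inverse function theorem gives probability vectors $a,a'$ with equal power sums of orders $1,\dots,K$ and different entropies.

We may take the entries of each vector within a factor $2$ of one another. For $|\operatorname{Im}s|\le1$, the numbers $a_i^s$ then have arguments in an interval of length $\log2$, so $Z_a(s)\ne0$. The same holds for $a'$. Let $B_0$ bound $|F_a|$ and $|F_{a'}|$ on $R(\beta,\delta)$. Put

$$\xi:=\frac{\eta^2\delta^2}{1024},\qquad \ell:=\left\lfloor\frac{\min(\epsilon,\xi)T}{4B_0}\right\rfloor,\qquad D:=\{x:U(x)\le E(\beta)-\eta T/2\}.$$

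Under $Q_0$, draw $x$ from $P$ and append $\ell$ independent letters with law $a$. Under $Q_1$, do the same, but use $a'$ when $x\notin D$.

For $\sigma\in[1-\delta',\beta+\delta']$, Lemma 1(a) gives $E(\sigma)\ge E(\beta)-\eta T/8$. Lemma 1(c) with $y=\eta T/4$ then gives $P^{(\sigma)}(D)\le e^{-2\xi T}$. Write $Z_D(s):=\sum_{x\in D}p_x^s$. Since $16\delta'^2/\delta^2=\xi$, Lemma 1(b) yields $|Z_D/Z|\le e^{-\xi T}$ on the closure of $R(\beta,\delta')$. Now

$$Z_{Q_0}=ZZ_a^\ell,\qquad Z_{Q_1}=ZZ_{a'}^\ell\left[1+\frac{Z_D}{Z}\big(e^{\ell(F_a-F_{a'})}-1\big)\right].$$

The bracket differs from $1$ by at most $e^{-\xi T+2B_0\ell}\le e^{-\xi T/2}$. So both functions are nonzero on the closed rectangle, and $|F_{Q_i}-F|\le\epsilon T$ there for large $T$. Convexity gives $F(1-\delta')\le(\delta'/\delta)T\le T/2$. Hence $Q_i\in\mathcal Z(T,\beta,\delta')$.

By the chain rule,

$$H(Q_1)-H(Q_0)=\ell\,(1-P(D))\,(H(a')-H(a)),$$

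which has modulus at least $cT$ for large $T$.

Finally, suppose $\log n\le E(\beta)-\eta T$, and call a word heavy if its first component lies in $D$. The heavy probabilities coincide. The light ones are at most $e^{-\eta T/2}/n$, and their power sums agree through order $K$. By (18), $n\le e^{T/\delta}$. Lemma 2 completes the proof. ∎

**Proof of Proposition 1.** In both cases $Z(1-\delta)\le|\mathcal A|^{\delta T}\le e^T$ for small $\delta$. It remains to exclude zeros.

*Markov sources.* Let $g(a\mid u)$ be the transition probability from the $r$-block $u$, and let $u\cdot a$ be the resulting $r$-block. Let $\pi$ be the stationary law of the blocks. Let $M(s)$ have entry $g(a\mid u)^s$ at $(u,u\cdot a)$ for each possible transition, and zero elsewhere. Then

$$Z(s)=\sum_u\pi(u)^s\,\big(M(s)^{T-r}\mathbf 1\big)(u). \tag{19}$$

For real $\sigma$, the matrix $M(\sigma)$ is primitive. It has a simple dominant eigenvalue with positive eigenvectors. By analytic perturbation, $Z(s)=\lambda(s)^{T-r}(c(s)+o(1))$ uniformly in a complex disc about $\sigma$, with $\lambda$ and $c$ bounded away from zero. Finitely many such discs cover $[1,\beta]$.

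*Fading memory.* Write $\phi_t:=\log P(x_t\mid x_1^{t-1})$, and fix $\sigma\in[0,\beta+1]$. Then $Z(\sigma+i\tau)/Z(\sigma)$ is the expectation of $\exp(i\tau\sum_t\phi_t)$ under $P^{(\sigma)}$.

For $v:\mathcal A^t\to\mathbb C$, let $\operatorname{osc}_jv$ be the largest value of $|v(x)-v(x')|$ over strings agreeing in their last $j$ places. Put $[v]:=\max_j\nu^{-j}\operatorname{osc}_jv$ and $A:=2(\beta+1)B/(1-\nu)$.

If two pasts agree in their last $j$ places, then by (7) the conditional laws of their futures under $P^{(\sigma)}$ have likelihood ratio at least $e^{-A\nu^j}$. The futures can therefore be coupled to coincide with at least that probability. Let $\mathcal K$ be the conditional expectation that averages out the last $N$ letters. The coupling gives

$$\operatorname{osc}_0\mathcal Kv\le\nu^N[v]+(1-e^{-A})\operatorname{osc}_0v,\qquad [\mathcal Kv]\le\nu^N[v]+A\operatorname{osc}_0v.$$

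Set $\|v\|_*:=\operatorname{osc}_0v+\kappa[v]$ with $\kappa:=e^{-A}/(2A)$, and fix $N$ with $(1+\kappa)\nu^N\le\kappa/2$. Then

$$\|\mathcal Kv\|_*\le\lambda\|v\|_*,\qquad\lambda:=1-e^{-A}/2.$$

Put $\alpha:=(1-\lambda)/2$. Call a function *good* if it is a nonzero multiple of some $v$ that takes the value $1$ somewhere and has $\|v\|_*\le\alpha$. Good functions never vanish.

Let $\Phi$ be the sum of the $\phi_t$ over the $N$ letters being averaged out. By (7), $\sup|\Phi|$ and $[\Phi]$ are bounded uniformly in $T$ and in the position of the block. For $v$ as above, $\mathcal K(e^{i\tau\Phi}v)$ is therefore everywhere within $\alpha+O(|\tau|)$ of $1$, and its seminorm is at most $\lambda\alpha+O(|\tau|)$. Since $\lambda<1-\alpha$, dividing by one of its values shows that it is good whenever $|\tau|$ is below a fixed constant.

Now average out the last $T\bmod N$ letters, together with their factors $e^{i\tau\phi_t}$. The result is within $O(|\tau|)$ of $1$ in both the supremum norm and $\|\cdot\|_*$, so it is good. Average out the remaining letters $N$ at a time. The final good function is the number $Z(\sigma+i\tau)/Z(\sigma)$, which is therefore nonzero. ∎

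**Proof of Theorem 1.** (i) Since $H_\infty\le T\log|\mathcal A|$, (5) gives $E(\beta)\le H_\infty+\eta T/2$ for a large fixed $\beta$. Apply Proposition 1 and Theorem 2.

(ii) Fix an integer $K\ge\max\{2,\ 4(2+\log|\mathcal A|)/\eta\}$. We will change the entropy while holding $Z(2),\dots,Z(K)$ exactly fixed.

*Step 1: tilted chains.* For real $s>0$, let $e^{f(s)}$ be the dominant eigenvalue of $M(s)$, and let $v_s$ be a positive right eigenvector, chosen smoothly in $s$. Define the transition kernel

$$g_s(a\mid u):=\frac{g(a\mid u)^s\,v_s(u\cdot a)}{e^{f(s)}v_s(u)}. \tag{20}$$

Then $g_1=g$. Let $\mu_s$ be its stationary law on infinite pasts, and put $\dot g:=\partial_sg_s|_{s=1}$.

Suppose that $g_s=g_t$ for some $s\ne t$, or that $\dot g=0$. Taking logarithms in (20) then shows that

$$\log g(a\mid u)=\text{const}+\varphi(u)-\varphi(u\cdot a)$$

for some function $\varphi$. The sum along a word telescopes, so the source is flat. Since it is not, $g_1,\dots,g_K$ are distinct and $\dot g\ne0$. The laws $\mu_1,\dots,\mu_K$ are distinct and ergodic, hence mutually singular.

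*Step 2: perturbations.* Let $\Psi$ be the space of functions $\psi(w,a)$ of a past $w$ and a next letter $a$ that depend on finitely many letters and satisfy $\sum_ag(a\mid w)\psi(w,a)=0$. Write

$$\langle\psi\rangle_s:=\int\sum_ag_s(a\mid w)\psi(w,a)\,d\mu_s(w),$$

and define linear functionals on $\Psi$ by

$$\Lambda_1\psi:=-\partial_s\langle\psi\rangle_s|_{s=1},\qquad\Lambda_j\psi:=j\langle\psi\rangle_j\quad(2\le j\le K).$$

These are linearly independent. To see this, suppose $\sum_jc_j\Lambda_j=0$, and fix a possible transition $(u,a)$. For a finite word $y$ ending in $u$, take

$$\psi(w,a')=1\{w\text{ ends in }y\}\,\big(1\{a'=a\}-g(a\mid u)\big).$$

Then $\langle\psi\rangle_s=\mu_s[y]\,(g_s-g)(a\mid u)$, where $[y]$ is the set of pasts ending in $y$. Hence

$$-c_1\dot g(a\mid u)\,\mu_1[y]+\sum_{j=2}^Kjc_j\,(g_j-g)(a\mid u)\,\mu_j[y]=0$$

for every such $y$. The restrictions of the $\mu_j$ to $[u]$ are nonzero and mutually singular, so each coefficient vanishes. Varying $(u,a)$ and using Step 1 gives $c_1=\dots=c_K=0$.

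We can therefore choose $\psi_1,\dots,\psi_K\in\Psi$ with $\Lambda_j\psi_i=1\{i=j\}$. For small $\theta\in\mathbb R^K$, the kernel

$$g^\theta:=g\cdot\Big(1+\sum_i\theta_i\psi_i\Big)$$

defines a Markov source of a fixed order $r'$ with the same possible words.

Let $f(s,\theta)$ be the logarithm of the dominant eigenvalue of its matrix $M(s)$. The derivative formula for a simple eigenvalue gives $\partial_{\theta_i}f(s,0)=s\langle\psi_i\rangle_s$. The same formula shows that the entropy rate is $h(\theta)=-\partial_sf(1,\theta)$. Since $\langle\psi_i\rangle_1=0$, the map

$$\mathcal G(\theta):=\big(h(\theta),f(2,\theta),\dots,f(K,\theta)\big)$$

has the identity matrix as its derivative at $0$.

*Step 3: exact matching at length $T$.* Let $\mathcal G_T(\theta)$ be the vector $(H,F(2),\dots,F(K))/T$ for words of length $T$ from $g^\theta$. It is continuous in $\theta$. By the chain rule for entropy, and by (19) with the Perron–Frobenius theorem, $\mathcal G_T=\mathcal G+O(1/T)$ uniformly near $0$.

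Choose $t>0$ so small that on the ball $|\theta|\le t$,

$$\Big|\sum_i\theta_i\psi_i\Big|\le\min\{\epsilon,\eta/4,1/2\},\qquad|\mathcal G(\theta)-\mathcal G(0)-\theta|\le t/4.$$

For large $T$, the continuous map

$$\theta\mapsto(t/2,0,\dots,0)-\big[\mathcal G_T(\theta)-\mathcal G_T(0)-\theta\big]$$

sends this ball into itself. By Brouwer's theorem it has a fixed point. The corresponding word law $Q_T$ has $H(Q_T)=H(P_T)+tT/2$, and the same power sums of orders $1,\dots,K$ as $P_T$.

Moreover, $Q_T(x)\le Ce^{\eta T/4}P_T(x)$, where the constant $C$ accounts for the initial block. If $\log n\le H_\infty(P_T)-\eta T$ and $T$ is large, all probabilities of both laws are at most $e^{-\eta T/2}/n$. Also $n\le|\mathcal A|^T$. Lemma 2, with no heavy words, gives $d_n(P_T,Q_T)\le e^{-T}$. ∎

**Proof of Proposition 2.** For $0\le t\le1$, Lemma 1(a) gives

$$-F(1+t)-tL\ge(\eta t-8t^2/\delta^2)T,$$

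so $I\ge cT$. The same lemma gives $F''\ge vT/2$ on a fixed interval to the right of $1$. Hence $E(1+t)\le H-2c_1tT$ on $[0,1]$ for some $c_1>0$. Integrating,

$$L-F(1+t)-tL\le H-\big((1-t)\eta+c_1t^2\big)T.$$

This proves $L+I\le H-cT$.

Let $W:=\sum_xp_x\min(1,np_x)$, which bounds the expected coverage. Since $\min(1,np)\le(np)^{s-1}$ for $s\in[1,2]$, we have $W\le e^{-I}$.

At the $s$ that attains $I$, either $E(s)=L$, or $s=2$ and $E(2)\ge L$. Writing $\mathbb E_s$ for expectation under $P^{(s)}$, in both cases

$$We^I=\mathbb E_s\big[e^{(s-1)(U-L)}\min(1,e^{L-U})\big]\ge\mathbb E_se^{-|U-E(s)|}\ge e^{-\sqrt{F''(s)}}.$$

Thus $\log W=-I+O(\sqrt T)$.

The number $N:=n\hat C$ of non-singleton observations has mean $\sum_xnp_x(1-(1-p_x)^{n-1})$. This is within constant factors of $nW$, and $nW\ge e^{\eta T}$ because of the most probable word. Deleting an observation changes $N$ by at most $2$, and not at all if that observation is a singleton. The Efron–Stein inequality gives $\operatorname{Var}N\le4\,\mathbb EN$. Therefore

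$$\log\hat C=-I+O_P(\sqrt T).$$

Since $L\le T/\delta$, it follows that $\hat CL=o_P(1)$.

For the MLE, $(1-\hat C)L\le\hat H\le L$. For the CAE, use

$$\frac1n\le\frac{p}{1-(1-p)^n}\le\frac1n+p.$$

The singletons contribute $(1+O(\hat C))\log(n/\hat C)$ to $\tilde H$. The other words have total weight $O(\hat C)$, and each has $0\le-\log\tilde p_x\le2L$. Hence $\tilde H=L-\log\hat C+O(\hat CL)$, and (8) follows. ∎
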